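# ONE FIXED COST MAKES THE STOCHASTIC CASH BALANCE PROBLEM EXPTIME-HARD

Claude

*Autonomous unpublished manuscript*

In the stochastic cash balance problem, a firm may raise or lower a single inventory in every period, paying a fixed and a proportional cost. The known structure theorems leave the optimal decision undetermined on certain intervals. We show that the decisions on these intervals can encode any exponential-time computation. Let holding and penalty costs be linear, and let demands be i.i.d. with finitely many rational values given in binary. Fix any rational cost parameters and discount factor that satisfy the standard assumptions, with at least one fixed cost positive. Then deciding whether it is exactly optimal to do nothing is EXPTIME-complete for a discounted infinite horizon or a horizon given in binary, and PSPACE-complete for a horizon given in unary. Without fixed costs, the discounted infinite horizon problem is in PSPACE and the unary horizon problem is in $\mathrm P^{\#\mathrm P}$.

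## 1. INTRODUCTION

A firm that faces random receipts and payments reviews its cash position periodically. At each review it may add funds, withdraw funds, or leave the position alone, and it then pays for any surplus or shortage that remains after the period's cash flow. Minimizing the expected total cost is the stochastic cash balance problem. The same model describes an inventory whose excess stock can be sent back, so we speak of *inventory*, *orders*, and *returns*.

The central question about this model has been the form of the optimal policy. Without fixed costs, two thresholds describe it (Eppen and Fama [6], Whisler [18]). With fixed costs, one would hope for a two-sided version of the $(s,S)$ policy of Scarf [15], but Neave [12] gave a counterexample. Girgis [8], Neave [12], and Chen and Simchi-Levi [4] obtained partial descriptions, the last by means of the $(K,Q)$-convexity of Ye and Duenyas [19]. Feinberg and Lewis [7] treated the infinite horizon. Each of these general descriptions contains intervals on which it does not say whether to act.

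We prove that no efficient rule can fill in these intervals. Our results concern linear holding and penalty costs and i.i.d. demands with finite support. They hold for *every* admissible choice of rational cost parameters with a positive fixed cost; only the demand distribution, the initial inventory, and the horizon vary.

- Every finite pattern of "act" and "do not act" occurs in an optimal policy, along equally spaced inventory levels.
- For every language in EXPTIME and every $d$, a demand distribution constructible in time polynomial in $d$ has an optimal policy that, for long horizons, lists which words of length $d$ belong to the language.
- Deciding whether to act is EXPTIME-complete for a binary or discounted infinite horizon. Hence no polynomial-time algorithm exists, and this conclusion needs no unproved conjecture.

To our knowledge, the strongest earlier lower bound for single-item problems of this kind is the #P-hardness proved by Halman, Klabjan, Mostagir, Orlin, and Simchi-Levi [11] for independent, time-dependent demands. Higher lower bounds are known for multistage programs with decision-dependent distributions [5], queueing networks [13], Markov decision processes with a budget [10], and general Markov decision processes with a binary horizon [1]. Those reductions are free to design a state space or a set of actions. Here the state is one number, the costs are prescribed, and the same demand distribution acts at every state.

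Section 2 presents the model and two auxiliary models of computation. Section 3 embeds them in the cash balance problem and then treats the case without fixed costs. Section 4 discusses the scope of the results.

## 2. MODEL

We follow the notation of [4]. Moving the inventory level from $x$ to $y$ costs

$$c(y,x)=\begin{cases}K+k(y-x)&\text{if } y>x\\ 0&\text{if } y=x\\ Q+q(x-y)&\text{if } y<x.\end{cases}$$

A demand $\xi$ is then subtracted and $l(y-\xi)$ is charged, where $l(x)=hx^++bx^-$. Demands are i.i.d., and the discount factor is $\gamma$.

ASSUMPTION 1: *The cost data $K,Q,k,q,h,b,\gamma$ are rational constants with $K,Q\ge0$, $k+q\ge0$, $h>\max\{q,0\}$, $b>\max\{k,0\}$, and $0<\gamma\le1$. The demand takes finitely many rational values with rational probabilities.*

The inequalities are the assumptions of [4], specialized to linear costs. Assumption 1 is in force throughout. With $n$ periods left, the cost-to-go function is given by $C_0=0$ and

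$$H_n(y)=E\{l(y-\xi)+\gamma C_{n-1}(y-\xi)\},\qquad C_n(x)=\min_y\{c(y,x)+H_n(y)\}.\tag{1}$$

For $\gamma<1$, let $H_\infty$ and $C_\infty$ be the limits. The cost $c$ satisfies the triangle inequality, so

$$C_n(x)\le c(y,x)+C_n(y)\qquad(n\ge1).\tag{2}$$

We study the following problem, which we call NO-ACTION. *Given the demand distribution and a rational $x$, both in binary, and a horizon $N$, decide whether $C_N(x)=H_N(x)$.* An optimal policy must answer this question whenever there is no tie.

The earlier results answer it for some $x$. For example, let $K=Q$. Chen and Simchi-Levi [4, Theorem 3.2] give levels $t_n\le T_n\le U_n\le u_n$ such that it is optimal to order below $t_n$, to return above $u_n$, and to do nothing between $(t_n+T_n)/2$ and $(U_n+u_n)/2$. The two remaining intervals are left undetermined. When $Q=0$, the function $C_n$ is even $K$-convex [4,8], but the description again leaves an interval open.

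We begin by reducing (1) to a finite problem. Let $\mathbb L$ be the set of integer multiples of $1/D$, where $D$ is any common denominator of the demand values. Put $\Gamma_n=\sum_{j<n}\gamma^j$.

LEMMA 1: *Let $n\ge1$, where $n=\infty$ is allowed if $\gamma<1$.*

(a) *Every optimal $y$ in (1) satisfies $|y|\le Y_0$, where $Y_0=O(\Gamma_n(1+\max|\xi|))$.*

(b) *$H_n$ is concave between consecutive points of $\mathbb L$. If $x\in\mathbb L$ and some $y\ne x$ is optimal, then some $y\in\mathbb L\setminus\{x\}$ is optimal.*

PROOF: The function $c_0(x)=\max\{-kx,qx\}$ is subadditive, and $c(y,x)\ge c_0(x-y)$. For some constant $\delta_1>0$, both $l$ and $l+\gamma c_0$ are at least $c_0+\delta_1|\cdot|$. Induction, with the decision $y=0$ for the upper bound, gives

$$H_n(y)\ge c_0(y)+\delta_1|y|-M\Gamma_n,\qquad |C_n-c_0|\le M\Gamma_n,$$

where $M=O(1+\max|\xi|)$. This proves (a). It also shows that $C_2-C_1$ is bounded, so the iterates converge uniformly if $\gamma<1$.

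All the functions in (1) are Lipschitz. If $C_{n-1}$ is concave on each cell of $\mathbb L$, then so is $H_n$. A concave function on an interval attains its minimum at an endpoint, so the minimum in (1) may be restricted to $y\in\mathbb L\cup\{x\}$. Inside each cell, $C_n$ is therefore a minimum of concave functions. This completes the induction, and concavity passes to the limit. The last claim holds because a concave function with an interior minimizer is constant. ∎

Our first model of computation operates on arrays indexed by the integers.

DEFINITION 2.1: *A network has nodes $1,2,\dots$, each either linear or rectified, and a list of arcs $(j,i,e)$ with $j\ne i$ and $e\in\mathbb Z$ written in binary. Arcs may be repeated. Nodes 1 and 2 are linear. Initially $f_1^0=\mathbf 1_{\{0\}}$, $f_2^0=-\mathbf 1_{\{0\}}$, and all other $f_i^0$ vanish. For $t\ge1$, the input of node $i$ is*

$$u_i^t(a)=\sum_{(j,i,e)}f_j^{t-1}(a-e),\qquad a\in\mathbb Z,$$

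*and $f_i^t$ is $u_i^t$ at a linear node and $(u_i^t)^+$ at a rectified node. The network computes $\chi:\{0,\dots,2^d-1\}\to\{-1,1\}$ in time $\tau$ if $u_o^\tau(a)=\chi(a)$ for all these $a$, where $o$ is a designated rectified node.*

We identify words of length $d$ with the integers $0,\dots,2^d-1$. The next lemma adapts standard simulations and is proved in the Appendix.

LEMMA 2: *Let $\mathcal L$ be a language in EXPTIME, and let $\chi(a)=1$ exactly when $a\in\mathcal L$. In time polynomial in $d$, one can construct a binary integer $\tau$ and a network that computes $\chi$ in time $\tau$. If $\mathcal L$ is in PSPACE, then $\tau$ can be taken polynomial in $d$.*

The second model is closer to (1). Write $r(x)=x^+$ and $(z^af)(x)=f(x-a)$. We identify a finitely supported signed measure $\omega$ with the operator $\sum_a\omega_az^a$, and we put $|\omega|=\sum_a|\omega_a|$. A term $\omega_az^a$ is a *shift* of length $a$ and weight $\omega_a$.

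DEFINITION 2.2: *A recurrence consists of an integer $X$, a measure $S\ge0$ on $\{1,\dots,X\}$ with $|S|\le1/2$, and a signed measure $B$ on $\{0,\dots,X\}$. The function $\beta=Br$ is required to equal its maximum $\beta_\infty$ throughout $[X,\infty)$. The solution $(G,W)$ vanishes on $(-\infty,0]$ and satisfies $G=\beta+SW$, where*

$$W(x)=G(x)^+\quad\text{(type I)},\qquad W(x)=\max_{y\le x}G(y)\quad\text{(type II)}.$$

*The margin at an integer $x$ is $G(x)$ for type I and $G(x)-W(x-1)$ for type II.*

Type I will describe returns with a fixed cost, and type II returns without one. By induction, $G$ and $W$ are uniquely determined, continuous, and convex between consecutive integers. For type II it follows that $W(x)=\max\{W(x-1),G(x)\}$ at integers. With $W_\infty=\beta_\infty/(1-|S|)$, induction also gives

$$0\le W\le W_\infty\le2|B|X,\qquad |G|\le 2|B|X,\qquad 0\le W_\infty-G(x)\le2^{-j}W_\infty\quad(x\ge jX,\ j\ge1).\tag{3}$$

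From now on, "polynomial" refers to the size of the network, $d$, and $\log\tau$. Measures are stored as lists of their nonzero terms.

LEMMA 3: *Fix a rational $\zeta\in(0,1/2]$ and either type. From a network that computes $\chi$ in time $\tau$, one can construct in polynomial time a recurrence with $|S|\le\zeta$, a rational $\rho\in(0,1)$, and an arithmetic progression of integers $v_a\in[1,X]$, $0\le a<2^d$, such that the margin at $v_a$ is $\chi(a)\rho^\tau$.*

PROOF: It suffices to define $\beta$ on the positive integers with polynomially many nonzero second differences. We then choose $X$ beyond all shift lengths and all $v_a$, set $\beta$ equal to its largest earlier value from $X$ on, and interpolate linearly. This does not affect the margins at the $v_a$.

Let $m$ bound the numbers of nodes and arcs, and let $e_0\ge1$ bound all $|e|$. The number $\rho\le1/(2m)$ is chosen at the end; no shift length depends on it.

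*Step 1: Laying out time along the line.* Put $a_0=\tau e_0+2^d$ and $\Pi=3a_0$. Let $F_i(a)=0$ for $a<0$. For $a\ge0$, let $F_i(a)$ be

$$f_i^0(a)+\rho\sum_{(j,i,e)}F_j(a-\Pi-e)\tag{4}$$

if $i$ is linear, and the positive part of (4) if $i$ is rectified. Then $|F_i|\le1$.

The arrays $f_i^t$ and $u_i^t$ vanish outside $[-te_0,te_0]$. Each $a\le\tau\Pi+a_0$ lies in at most one of the intervals $t\Pi+[-te_0,te_0]$, $t\ge 0$. By induction, $F_i(a)=\sum_t\rho^tf_i^t(a-t\Pi)$ in this range. In particular, for node $o$ at the point $\tau\Pi+a$, where $0\le a<2^d$, expression (4) equals $\chi(a)\rho^\tau$.

*Step 2: Type I.* Put $M=2^{m+2}$ and assign the residue $2^i$ modulo $M$ to node $i$. The differences $2^i-2^j$, $i\ne j$, are nonzero and distinct modulo $M$. Choose the least $n$ with $2^n>(\tau+2)\Pi$, and put

$$\Lambda=2^nM,\qquad P_j=2^{j+1}\Lambda,\qquad Z_j=[P_j,P_j+\Lambda)\quad(0\le j\le n+1).$$

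A shift of length less than $\Lambda$ cannot connect different zones $Z_j$. A shift whose length differs from $P_j-P_{j-1}$ by less than $\Lambda$ can connect only $Z_{j-1}$ to $Z_j$.

Write $P=P_{n+1}$ and $\kappa_j=\rho^{-1}(2/\rho)^{n-j}$. Let $\iota_i$ be 1 if node $i$ is linear and 0 otherwise. We arrange that

$$\begin{aligned}W(P_j+aM)&=\kappa_j&&(0\le j\le n,\ 0\le a<2^j),\\ W(P+2^i+aM)&=\iota_i+F_i(a)&&(0\le a<2^n),\end{aligned}\tag{5}$$

and that $W=0$ at all other integers. Thus the first zones build a long periodic array by doubling, and the last zone runs the network. The offset $\iota_i$ stores negative numbers; offsets serve a similar purpose in [1].

Set $\beta=-\kappa_j$ on $Z_j$ for $j\le n$, set $\beta=-1$ on $Z_{n+1}$, and set $\beta=-\kappa_0$ off the zones. Make three exceptions: $\beta(P_0)=\kappa_0$, $\beta(P+2)=0$, and $\beta(P+4)=-2$. The measure $S$ is the sum of three kinds of shifts.

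(i) Each arc $(j,i,e)$ gives a shift of length $M(\Pi+e)+2^i-2^j\in(0,\Lambda)$ and weight $\rho$.

(ii) Each $j=1,\dots,n$ gives two shifts of weight $\rho$, with lengths $P_j-P_{j-1}$ and $P_j-P_{j-1}+2^{j-1}M$.

(iii) For $1\le a'\le2^n$, consider the shift of length $P-P_n+2^i+(a'-2^n)M$ and weight $\rho\pi$. Applied to (5), it contributes $\pi$ at the points $P+2^i+aM$ with $0\le a<a'$, and nothing elsewhere in the zones. Each node $i$ gives one such shift, with $a'=2^n$ and $\pi=1+\iota_i-\rho\sum_{(j,i,e)}\iota_j$. Each arc $(j,i,e)$ gives one, with $a'=\Pi+e$ and $\pi=\rho\iota_j$.

We verify (5) by substitution. Off the zones, $G\le-\kappa_0+|S|\kappa_0\le0$. In $Z_j$ with $j\le n$, the shifts (i) contribute nothing at multiples of $M$ and at most $\kappa_j$ elsewhere. For $1\le j\le n$, the shifts (ii) contribute $\rho\kappa_{j-1}=2\kappa_j$ exactly at the points listed in (5). Hence $W=G^+$ in these zones.

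In $Z_{n+1}$, at a residue that belongs to no node, $G\le-1+2\rho m\le0$. At $P+2^i+aM$, the distinctness of the differences shows that the shifts (i) contribute

$$\rho\sum_{(j,i,e)}\big(\iota_j\mathbf 1_{\{a\ge\Pi+e\}}+F_j(a-\Pi-e)\big).$$

The shifts (iii) contribute $1+\iota_i-\rho\sum_{(j,i,e)}\iota_j\mathbf 1_{\{a\ge\Pi+e\}}$. Thus $G$ is $\iota_i$ plus expression (4), and $G^+=\iota_i+F_i(a)$. This proves (5). We take $v_a=P+2^o+(\tau\Pi+a)M$. Note that $|S|\le\rho(3m+2n)$.

*Step 3: Type II.* Let $X'=2^{n'}$ exceed all shift lengths and all $v_a$ of Step 2, and put $x_*=4n'X'$. Form $\hat S$ by doubling all shift lengths of $S$ and adding shifts of weight $\rho$ with lengths $4X'$ and $4X'+2^j$, $1\le j\le n'$. All lengths are now even. Writing $\Delta f(x)=f(x)-f(x-1)$, define

$$\Delta\hat\beta(2)=2\kappa_0\rho^{-n'},\qquad\Delta\hat\beta(x_*+2x)=\Delta\hat\beta(x_*+2x+1)=\beta(x)\quad(1\le x\le X'),$$

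and $\Delta\hat\beta=0$ elsewhere. The type II solution satisfies $\Delta\hat G=\Delta\hat\beta+\hat S\Delta\hat W$, and $\Delta\hat W$ is the positive part of the margin.

Up to $x_*+1$ we have $\Delta\hat\beta\ge0$. So in this range $\hat W=\hat G$, and $\Delta\hat W$ vanishes at odd points. For $1\le x\le X'$, the binary expansion of $x-1$ shows that $x_*+2x$ is reached from 2 by $n'$ of the added shifts, with all intermediate points at most $x_*$. Therefore

$$\Delta\hat G(x_*+2x)\ge\beta(x)+2\kappa_0\ge\kappa_0.\tag{6}$$

We claim that the margin at $x_*+2x+1$ is $G(x)$ for $0\le x\le X'$. This holds for $x=0$. If it holds up to $x-1$, then $\hat W-\hat G=G(x-1)^-\le\kappa_0$ at $x_*+2x-1$. By (6), $\hat W=\hat G$ at $x_*+2x$. The next margin is thus $\Delta\hat G(x_*+2x+1)$. At that point the added shifts read odd points below $x_*$ and contribute nothing, while the doubled shifts contribute $SW(x)$. This proves the claim, and we use the points $x_*+2v_a+1$.

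The choice $\rho=\zeta/(3m+2n+n'+1)$ works for both types. ∎

## 3. MAIN RESULTS

### 3.1. $K+Q>0$

THEOREM 3.1: *Assume that $K+Q>0$. From a network that computes $\chi$ in time $\tau$, one can construct in polynomial time a demand distribution, an arithmetic progression of rational levels $x^{(a)}$, $0\le a<2^d$, and an integer $N_0$ bounded by $\tau$ times a polynomial. For every horizon $N\ge N_0$, including $N=\infty$ if $\gamma<1$, the following hold.*

(a) *If $\chi(a)=1$, then doing nothing is the only optimal decision at $x^{(a)}$.*

(b) *If $\chi(a)=-1$, then doing nothing is not optimal at $x^{(a)}$.*

*The demand is nonnegative if $K\ge Q$ and nonpositive otherwise.*

The idea is as follows. Each demand value adds a shifted copy of $l+\gamma C$ to $H$. This function has a convex kink at zero and, because of the fixed cost, a concave kink at the reorder point. With kinks of both signs available, demand values of small probability can build the function $\beta$ of Lemma 3 into $H$. We do this on an interval where the firm is otherwise indifferent about returning. Further demand values supply $S$, and the choice between returning and waiting supplies the nonlinearity. The shifts in $S$ also distort the two kinks, and the construction must undo this distortion.

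**Normalization.** Reflecting the line exchanges $(K,k,b)$ with $(Q,q,h)$, so we assume $K\ge Q$. We use only nonnegative demands.

As in Veinott [17], add $kx$ to $C_n(x)$ and $H_n(x)$. Up to additive constants, the new functions satisfy (1) with terminal cost $kx$ and with $(k,q,h,b)$ replaced by

$$(0,\ k+q,\ h+(1-\gamma)k,\ b-(1-\gamma)k).$$

Optimal decisions are unchanged. After renaming, we have

$$k=0,\qquad q\ge0,\qquad b>0,\qquad h>(1-\gamma)q.$$

Moreover, there is a constant $b_0\in(0,b]$ such that $H_1$ has slope at most $-b_0$ on $(-\infty,0]$.

Finally, multiplying demands, levels, and fixed costs by a common factor only rescales the problem. We may therefore work with fixed costs $K'$ and $Q'=K'Q/K$, where $K'$ is a positive rational of our choice. Until the end of the proof, $c$ refers to these costs.

**Parameters.** Let $\eta>0$ be a sufficiently small rational constant. Constants in $O(\cdot)$ depend on the cost data only, and not on $\eta$. Put

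$$g=\frac{h+b}{\gamma},\qquad b_1=\frac b{1-\gamma p},\qquad\alpha=\frac{(h+b)p-b}{1-\gamma p},\qquad g_1=g+\alpha+b_1.$$

As $p$ goes from 0 to 1, $\alpha$ increases from $-b$ to $h/(1-\gamma)\in(q,\infty]$. So we can choose rationals $p$, bounded away from 0 and 1, and $\lambda$ with

$$(\alpha,\lambda)=\begin{cases}(q+\eta,\ \eta/(2b_1))&\text{if }Q>0\\ (q-\eta,\ 2\eta/g)&\text{if }Q=0.\end{cases}$$

Note that $g_1\ge b_1$. Apply Lemma 3 with $\zeta=\eta^2$, using type I if $Q>0$ and type II if $Q=0$. Put

$$s=|S|,\qquad A=1-S,\qquad\theta=\eta^2/|B|.$$

By (3), $\theta|G|$ and $\theta W$ are at most $2\eta^2X$, and hence $\theta\rho^\tau\le4\eta^2X$. Let

$$n_0=\tau\lceil\log_2(1/\rho)\rceil+\lceil\log_2(1+X/\theta)\rceil+n_1,\qquad\sigma=2Xn_0,\qquad\varepsilon=X2^{-n_0},$$

where $n_1$ is a large constant. Then $\sigma\ge4X$ is an integer with polynomially many digits, and

$$\varepsilon\le2^{-n_1}\theta\rho^\tau.\tag{7}$$

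We write $\approx$, $\lesssim$, and $\gtrsim$ for relations that hold uniformly up to $O(\varepsilon)$.

The operator $A^{-1}=\sum_{i\ge0}S^i$ acts on functions that vanish near $-\infty$. Let $\omega\ge0$ be supported in $[0,2X]$ with $|\omega|\le1$, and let a bar denote a first moment. For $j=1,2$,

$$(A^{-j}\omega r)(x)\approx\frac{|\omega|x-\bar\omega}{(1-s)^j}-\frac{j|\omega|\bar S}{(1-s)^{j+1}}\qquad(x\ge\sigma).\tag{8}$$

Indeed, replacing $r(x)$ by $x$ in the series gives the right side exactly. This changes only the terms with $(i+2)X>\sigma$, and in total by at most $X\sum_{i>2n_0-2}(i+1)(i+2)2^{-i}=O(\varepsilon)$.

Define

$$\delta=q+g-\frac{g+\alpha}{1-s}+\frac{b_1\lambda}{(1-s)^2},\qquad\nu=\delta A^2-\theta AB.$$

Then $\delta=q-\alpha+b_1\lambda+O(\eta^2)$. If $Q>0$, then $\delta<0$ and $g_1\lambda\ge\eta/2$. If $Q=0$, then $\delta>0$ and $g_1\lambda-\delta\ge\eta-O(\eta^2)$. The measure $\nu$ differs from the point mass $\delta z^0$ by $O(\eta^2)$ in total mass. So in both cases

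$$\lambda_0:=g_1\lambda-|\nu^+|\ge\eta/4.$$

Put $\mu_1=(\nu^++\lambda_0z^0)/g_1$ and $\mu_2=(\nu^-+\lambda_0z^0)/b_1$. These are nonnegative measures on $\{0,\dots,2X\}$, and

$$g_1\mu_1-b_1\mu_2=\nu,\qquad|\mu_1|=\lambda,\qquad|\mu_2|=O(\eta).\tag{9}$$

**The candidate cost function.** For a number $x_0\ge2\sigma$, chosen below, put $x_1=x_0+\sigma$ and

$$\psi=A^{-1}(g_1-b_1z^{-\sigma})r,\qquad\Phi=\psi-gr-b_1z^{x_0-\sigma}A^{-2}\mu_1r.$$

The function $\Phi$ vanishes on $(-\infty,-\sigma]$ and decreases on $[-\sigma,0]$. On $(0,\infty)$, its slope lies between $\alpha-b_1\lambda-O(\eta^2)$ and $\alpha+O(\eta^2)$. Replacing each series by the right side of (8) defines a rational $K_0=b_1\sigma(1+O(\eta^2))$ and an affine function $R$ with

$$\Phi(0)\approx-K_0,\qquad\Phi(x)+\delta(x-x_0)\approx R(x)\quad(x\ge x_0).$$

By the choice of $\delta$, the slope of $R$ is $q$. We now choose $x_0$ and $K'$.

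*Case 1: $Q>0$.* The slope of $\Phi$ exceeds $q$ on $(0,\infty)$. Take $K'=K_0$. The quantity $R(x_0)-qx_0+K_0$ is an affine function of $x_0$, with rational slope $\eta+O(\eta^2)$ and rational intercept $O(\eta\sigma)$. Choose $x_0$ to make it equal to $Q'$. Then $x_0\ge2\sigma$ for small $\eta$, and

$$R(x)=-K'+Q'+qx.$$

*Case 2: $Q=0<q$.* The slope of $\Phi$ lies in $[q/2,q]$ on $(0,\infty)$. Take $K'=K_0$ and $x_0=2\sigma$.

*Case 3: $Q=q=0$.* Here $\Phi$ is nonincreasing and $R$ is a constant with $R\lesssim-K_0$. Take $x_0=2\sigma$ and $K'=\theta W_\infty-R$.

In all cases $K'\ge b_1\sigma/2$, which exceeds $8\eta^2X$. Define

$$C^*=\Phi+z^{x_0}(\delta r-\theta W),\qquad J^*=b_1(\cdot+\sigma)^-+\Phi+z^{x_0}(\delta r-\theta G).$$

Then $C^*\le J^*$, with equality on $[-\sigma,x_0]$. For $x\ge x_0$,

$$C^*(x)\approx R(x)-\theta W(x-x_0),\qquad J^*(x)\approx R(x)-\theta G(x-x_0).\tag{10}$$

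Put $x^{(a)}=x_0+v_a$. If $\chi(a)=-1$, call the decision $y=x^{(a)}$ *wrong* at $x^{(a)}$. If $\chi(a)=1$, call every $y\ne x^{(a)}$ wrong in Case 1, and every integer $y\ne x^{(a)}$ wrong in Cases 2 and 3.

LEMMA 4:

(a) *For all $x$ and $y$, $C^*(x)\lesssim c(y,x)+J^*(y)$. For each $x$, the relation $\approx$ holds for some $y\le\max\{x,x_1\}$.*

(b) *If $y$ is wrong at $x=x^{(a)}$, then $c(y,x)+J^*(y)\gtrsim C^*(x)+\theta\rho^\tau$.*

PROOF: In this proof, the cost of a decision is $c(y,x)+J^*(y)$.

First, $\inf J^*\approx-K'$. In Cases 1 and 2 this value is attained at 0. Indeed, $J^*$ decreases up to 0 and then increases up to $x_0$ by at least a constant multiple of $\sigma$. Afterwards it falls by at most $O(\eta^2X)$. In Case 3, $J^*$ is nonincreasing up to $x_0$, and (3) and (10) show that the value is attained, up to $O(\varepsilon)$, at $x_1$.

Consider orders. Every order has cost $\gtrsim0$. For $x\le-\sigma$, an order to the point just found has cost $\approx0=C^*(x)$. For $x\ge-\sigma$, no order improves on doing nothing by more than $O(\varepsilon)$. This is because $J^*\lesssim0$ on $[-\sigma,0]$, and on all of $[-\sigma,\infty)$ in Case 3, while in Cases 1 and 2

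$$J^*(y)\gtrsim J^*(x)-4\eta^2X\qquad(y\ge x\ge0).\tag{11}$$

By (10), inequality (11) also holds in Case 3 when $x\ge x_0$.

Consider returns, which cost $Q'+qx+(J^*(y)-qy)$. In Case 1, $J^*(y)-qy$ decreases up to 0. It then increases from $\approx-K'$ to $\approx-K'+Q'$ on $[0,x_0]$, and stays within $O(\eta^2X)$ of the latter value afterwards. So returns do not help for $x\le0$, and for $x>0$ the best return has cost $\approx R(x)$. This is $\gtrsim J^*(x)$ for $0<x\le x_0$. For $x\ge x_0$, we have $\min\{J^*,R\}\approx C^*$, since $W=G^+$.

In Cases 2 and 3, $J^*(y)-qy$ is nonincreasing up to $x_0$, so returns do not help for $x\le x_0$. For $x\ge x_0$, the best decision $y\le x$ has cost

$$\approx R(x)-\theta\max_{y\le x}G(y-x_0)\approx C^*(x).$$

This proves (a).

For (b), a negative margin gives $J^*(x)-C^*(x)=\theta\rho^\tau$. Suppose that the margin is positive. Orders are covered by (11), since $K'-4\eta^2X\ge\theta\rho^\tau$. In Case 1, returns have cost $\gtrsim R(x)$, and $W(v_a)=\rho^\tau$. In the other cases, $x$ is an integer, returns to integers have cost $\gtrsim R(x)-\theta W(v_a-1)$, and $W(v_a)=W(v_a-1)+\rho^\tau$. Now apply (10). ∎

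**The demand.** Put

$$\mu=z^{x_0}\mu_1+z^{x_1}\mu_2,\qquad w=S+\mu,\qquad Y=x_1+\frac{K'}{(1-\gamma p)\eta},\qquad\Omega=\lceil Y+\sigma+K'/b_0\rceil.$$

Let $\xi=0$ with probability $p$. For each $j$ in the support of $w$, let $\xi=j$ with probability $(1-\gamma p)w_j/\gamma$. Assign the remaining probability $p'$ to $\xi=\Omega$. Since $|w|=O(\eta)$, we have $p'\ge(1-p)/2$.

All these numbers are rational and computable in polynomial time; the small quantities $\rho^\tau$ and $\varepsilon$ occur only in the analysis. In Cases 2 and 3, all demand values are integers.

LEMMA 5: *Let $H^*(y)=E\{l(y-\xi)+\gamma C^*(y-\xi)\}-b(\sigma+E\xi)$. Then*

$$H^*(y)\ge\gamma pC^*(y)+(1-\gamma p)J^*(y)\qquad(y\le Y),$$

*with equality for $y\le x_1$.*

PROOF: We have $l(x)+\gamma C^*(x)=-bx+\gamma\varphi(x)$, where

$$\varphi=C^*+gr=\psi+\psi_1,\qquad\psi_1=-b_1z^{x_0-\sigma}A^{-2}\mu_1r+z^{x_0}(\delta r-\theta W).$$

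The function $\varphi$ vanishes on $(-\infty,-\sigma]$, so $\varphi(y-\Omega)=0$ for $y\le Y$. Hence, on this range,

$$\begin{aligned}\frac{H^*-\gamma pC^*}{1-\gamma p}&=-b_1(\cdot+\sigma)+(g_1-g)r+w\varphi\\&=b_1(\cdot+\sigma)^--gr+A\psi+S\varphi+\mu\varphi\\&=b_1(\cdot+\sigma)^--gr+\psi+S\psi_1+\mu\psi+\mu\psi_1.\end{aligned}\tag{12}$$

By (9) and the definition of $\nu$,

$$\mu\psi=-b_1z^{x_0-\sigma}A^{-1}\mu_1r+z^{x_0}(\delta Ar-\theta\beta)+g_1z^{x_1}A^{-1}\mu_2r.$$

Since $A+S=1$ and $G=\beta+SW$, expression (12) equals $J^*+V$, where

$$V=g_1z^{x_1}A^{-1}\mu_2r+\mu\psi_1.$$

The first term of $V$ vanishes for $y\le x_1$. It is at least $(\eta/4)(y-x_1)^+$, because of the mass of $\mu_2$ at zero. For the second term, $|\psi_1(x)|\le O(\eta)(x-x_0+\sigma)^+$ and $x_0\ge2\sigma$ give

$$|\mu\psi_1(y)|\le O(\eta^2)(y-2x_0+\sigma)^+\le O(\eta^2)(y-x_1)^+.$$

Thus $V\ge0$, with equality for $y\le x_1$. ∎

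The next lemma concerns the true cost-to-go functions. The use of (2) in part (b) goes back to Veinott [17].

LEMMA 6:

(a) *For $n\ge1$, $C_n$ is constant on $(-\infty,-K'/b_0]$.*

(b) *Let $n\ge2$. From $x\ge x_1$, no order is better than doing nothing. From $x<x_1$, no order to a level above $Y$ is better than the order to $x_1$.*

PROOF: Suppose that $H_n$ has slope at most $-b_0$ on $(-\infty,0]$, as it does for $n=1$. On this half-line, $C_n=\min\{H_n,K'+\inf H_n\}$. So $C_n$ is nonincreasing there and constant below $-K'/b_0$. Since $\xi\ge0$, the slope of $H_{n+1}$ on $(-\infty,0]$ is at most $-b$. This proves (a).

On $[x_1,\infty)$, the slope of $El(y-\xi)$ is at least

$$(h+b)\Pr(\xi\le x_1)-b\ge(1-\gamma p)(\alpha+g\lambda)\ge(1-\gamma p)\eta.$$

By (2), $H_n(y)-H_n(y')\ge(1-\gamma p)\eta(y-y')-K'$ for $y\ge y'\ge x_1$. Taking $y'=x$ and $y'=x_1$ proves (b). ∎

PROOF OF THEOREM 3.1: Lemma 4(a) and the triangle inequality give $C^*(x)\lesssim c(y,x)+C^*(y)$. Together with Lemma 5, this yields

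$$c(y,x)+H^*(y)-C^*(x)\gtrsim(1-\gamma p)\big[c(y,x)+J^*(y)-C^*(x)\big]\gtrsim0\qquad(y\le Y).\tag{13}$$

Lemma 5 also gives $H^*\le J^*$ on $(-\infty,x_1]$.

For $n\ge1$, define

$$m_n=\inf_{x\le Y}(C_n-C^*)(x),\qquad M_n=\sup_{x\le x_1}(C_n-C^*)(x).$$

By Lemma 6(a), $(C_n-C^*)(y-\Omega)$ has the same value for all $y\le Y$. Put $\gamma_1=\gamma(1-p')$, which is bounded away from 1. Since $\xi\ge0$, there is a constant $d_n$ such that

$$\begin{aligned}H_{n+1}-H^*&\ge d_n+\gamma_1m_n&&\text{on }(-\infty,Y],\\ H_{n+1}-H^*&\le d_n+\gamma_1M_n&&\text{on }(-\infty,x_1].\end{aligned}\tag{14}$$

By Lemma 6(b), decisions $y\le Y$ suffice when $x\le Y$. So (13) and (14) give $m_{n+1}\gtrsim d_n+\gamma_1m_n$. Using the decision supplied by Lemma 4(a), we also obtain $M_{n+1}\lesssim d_n+\gamma_1M_n$. Therefore

$$M_{n+1}-m_{n+1}\le\gamma_1(M_n-m_n)+O(\varepsilon).$$

The function $C_1$ has Lipschitz constant $O(1)$ and is constant below $-\Omega$, and $|C^*|=O(\Omega)$ on $(-\infty,Y]$. Hence $M_1-m_1=O(\Omega)$. It follows that $M_{N-1}-m_{N-1}=O(\varepsilon)$ for all $N\ge N_0$, where $N_0=O(n_0+\log\Omega)$. This is at most $\tau$ times a polynomial.

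Let $N\ge N_0$, and let $y\le Y$ be wrong at $x=x^{(a)}$. Lemma 4(b), (13), (14), and the bound on $M_N$ give

$$c(y,x)+H_N(y)-C_N(x)\ge(1-\gamma p)\theta\rho^\tau-O(\varepsilon)\ge\tfrac12(1-\gamma p)\theta\rho^\tau,\tag{15}$$

where the last step uses (7) with $n_1$ large. If a level $y>Y$ is wrong at $x$, then so is $x_1$, and Lemma 6(b) extends (15) to $y$. The bound does not depend on $N$, so it also holds for $N=\infty$ when $\gamma<1$.

Thus no wrong decision is optimal. This proves (b), and it proves (a) in Case 1. In Cases 2 and 3, part (a) follows from Lemma 1(b) with $\mathbb L=\mathbb Z$. ∎

THEOREM 3.2: *For any cost data satisfying Assumption 1 with $K+Q>0$, NO-ACTION is*

(a) *EXPTIME-complete for $N=\infty$, provided that $\gamma<1$;*

(b) *EXPTIME-complete when $N$ is given in binary;*

(c) *PSPACE-complete when $N$ is given in unary.*

PROOF: Hardness follows from Lemma 2 and Theorem 3.1.

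For membership, choose $\mathbb L$ to contain $x$. By Lemma 1, exponentially many states and decisions suffice. In (a), we solve the resulting discounted Markov decision process by linear programming. In (b), we iterate (1), and the numbers have at most exponentially many digits. In (c), we evaluate (1) depth first. The recursion has depth $N$, and the numbers have polynomially many digits. ∎

By the time hierarchy theorem, the problems in (a) and (b) have no polynomial-time algorithm. Theorem 3.1 also limits descriptions of the optimal policy, however much time is spent finding them.

COROLLARY 3.3: *Assume that $K+Q>0$.*

(a) *Every finite pattern of acting and not acting is, for some demand distribution and all sufficiently long horizons, the pattern of every optimal first-period decision rule along some arithmetic progression of levels.*

(b) *There are instances whose encoding length and horizon are polynomial in $d$ and in which the set of levels where doing nothing is optimal has at least $2^{d-1}$ components.*

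(c) *Suppose that every finite horizon instance has an optimal first-period decision rule computed by Boolean circuits of size polynomial in $N$ and in the encoding lengths of the demand and the level. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. If $\gamma<1$ and circuits of size polynomial in these encoding lengths exist for $N=\infty$, then $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$.*

PROOF: For (a), any $\chi$ is computed in time 1 by the arcs $(1,o,a)$ for $\chi(a)=1$ and $(2,o,a)$ for $\chi(a)=-1$. For (b), apply Lemma 2 and Theorem 3.1 to the language of even numbers. For (c), the instance in Theorem 3.1 depends only on the language and on $d$. The word $a$ enters only through the level $x^{(a)}$. A circuit for the policy therefore decides all words of length $d$. ∎

### 3.2. $K=Q=0$

Without fixed costs, the classical structure theorem gives smaller upper bounds.

THEOREM 3.4: *Assume that $K=Q=0$. Then NO-ACTION is in $\mathrm P^{\#\mathrm P}$ when $N$ is given in unary, and in PSPACE when $N=\infty$ and $\gamma<1$.*

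PROOF: Here $H_n$ is convex, and it is optimal to move to the nearest point of $[T_n,U_n]$, where $T_n$ is the least minimizer of $ky+H_n(y)$ and $U_n$ is the greatest minimizer of $-qy+H_n(y)$ [6,18]. The same holds in the limit. By Lemma 1, these thresholds lie in $\mathbb L\cap[-Y_0,Y_0]$, where we again choose $\mathbb L$ to contain $x$.

Given the thresholds with indices below $n$, the value $H_n(y)$ is a sum over demand sequences. Its terms are computable in polynomial time and have a common denominator of polynomial length, so a #P oracle evaluates it. Binary search then finds $T_n$ and $U_n$. Doing this for $n=1,\dots,N$ proves the first claim.

For $N=\infty$, enumerate the pairs $(T,U)$. The least cost of the corresponding policies is $C_\infty(x)$. The least cost of waiting one period and then following such a policy is $H_\infty(x)$. Each cost is obtained from a linear system of exponential order whose entries are computable in polynomial time. Determinants and rational arithmetic can be computed in space polylogarithmic in their input length [2,3]. So all the required comparisons can be made in polynomial space. ∎

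Consequently, unless PSPACE = EXPTIME, the discounted infinite horizon problem is EXPTIME-complete exactly when $K+Q>0$.

## 4. CONCLUDING REMARKS

The undetermined intervals in the theorems of Girgis, Neave, and Chen and Simchi-Levi are a feature of the model. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no refinement of $(K,Q)$-convexity can describe the optimal policy by polynomially many thresholds and target levels of polynomial length. This is so even when only orders carry a fixed cost, demand is nonnegative, and the cost-to-go function is $K$-convex.

The results concern exact optimality. The cost differences in (15) are very small, and the demand values are large relative to their common unit. The theorems therefore do not rule out good approximations, or efficient dynamic programming when demands are small integers. We leave open the complexity for a bounded number of demand values and for the long-run average cost criterion.

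## APPENDIX

PROOF OF LEMMA 2: We combine computation on long bit vectors, as in Pratt and Stockmeyer [14], with the device of storing each bit together with its complement, as in Goldschlager [9].

Arrange the nodes in layers, with nodes 1 and 2 in layer 0 and arcs from each layer to the next. Layer $t$ then vanishes except at time $t$. A layer can copy arrays, form sums of shifted arrays, and take positive parts.

Applying $1+z^{2^j}$ for $j=0,\dots,n-1$ to $\pm\mathbf 1_{\{0\}}$, followed by a shift, produces $\pm\mathbf 1_I$ for any interval $I$ of $2^n$ integers. Omitting the $j$th factor produces the indicator of those $a\in[0,2^n)$ whose $j$th bit is 0. Shifting this indicator by $2^j$ produces its complement in $[0,2^n)$.

Represent a Boolean array on a subset of $I$ by a pair $(f,\bar f)$ whose entries on that subset are complementary bits. Entries elsewhere are ignored. Negation exchanges the two arrays. The conjunction of $(f,\bar f)$ and $(f',\bar f')$ is

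$$\big((f+f'-\mathbf 1_I)^+,\ \ \bar f+(f+\bar f'-\mathbf 1_I)^+\big).$$

Thus a Boolean formula in shifted arrays can be evaluated with a bounded number of layers per gate. The result is correct at every point of $I$ where all the shifted arguments are correct. Once $f$ holds the final answer, we give the output node the input $2f-\mathbf 1_I$.

Suppose that $\mathcal L$ is in PSPACE. By the construction of Stockmeyer and Meyer [16], its words of length $d$ are defined by a prenex quantified Boolean formula with $d$ free variables, constructible in polynomial time. Identify its $n$ variables with the bits of $a\in I=[0,2^n)$, with the free variables lowest and the innermost quantified variable highest. Evaluate the quantifier-free part on $I$. Then, for $j=n-1,\dots,d$, eliminate a quantifier by taking the conjunction or disjunction of $f(a)$ and $f(a+2^j)$ on $[0,2^j)$. The network has polynomial size and depth.

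Suppose that $\mathcal L$ is in EXPTIME. Fix a one-tape Turing machine that, on input $1^d$, writes $\chi(a)$ in cell $a$ for all $0\le a<2^d$. It does so within $\tau_0=2^{\mathrm{poly}(d)}$ steps and then keeps its configuration. Encode each cell, including any head and state information, by a fixed number of bits. Let the blank be encoded by zeros, and let one of the bits indicate the answer 1. The next content of a cell is a fixed Boolean function of that cell and its two neighbors.

Take $I\supseteq[-\tau_0,\tau_0+2^d]$. Each initial array is a sum of $O(d)$ shifts of $\mathbf 1_{\{0\}}$, or $\mathbf 1_I$ minus such a sum, so polynomially many layers prepare the initial configuration. One machine step is performed by a block with a fixed number of layers, at least two, which also copies $\pm\mathbf 1_I$. Feed both the preparation layers and the last layer of the block into the first layer of the block.

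The preparation layers are active only once. Each pass through the block therefore performs one step, and the interval on which the configuration is correct loses one cell at each end. After $\tau_0$ passes it still contains $[0,2^d)$. The output node reads the answer bit from the block at that time, which determines $\tau$. ∎
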